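# Minimax Localization of a High-Dimensional Covariance Change Point under Coordinatewise Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a single covariance change, bounded away from the endpoints, can be located among $n$ independent $p$-dimensional observations. Each coordinate has a bounded $q$-th moment, and the dependence between coordinates is unrestricted. For every sufficiently small change matrix, the worst-case error of an oracle who knows that matrix is shown to be governed by its $\gamma_2$ factorization norm. For an unknown change of norm at least $\varepsilon$, with $\varepsilon$ below a constant and $2<q\le 8$, the minimax error is of order
$$\min\Big\{n,\ \frac1{\varepsilon^{\beta}}+\frac{p}{n\varepsilon^{2\beta}}+\frac{p^2}{n^2\varepsilon^{3\kappa}}\Big\},\qquad \kappa=\frac q{q-2},\quad \beta=\max(2,\kappa),$$
with no logarithmic gap. Sub-Gaussian coordinates give the same rate as eight moments. A polynomial-time reweighted CUSUM estimator attains the rate, given the moment bound but not the size of the change. It also yields a confidence interval and a rate-optimal test against the hypothesis of no change in distribution.

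*Key words and phrases:* Covariance change point; Factorization norm; Heavy tails; Minimax rate; Reweighting.

## 1. Introduction

Since Page (1954), change point analysis has been built on cumulative sums (CUSUM). With high-dimensional data, one must first decide how to combine the coordinates before summing over time. The choice is especially delicate for covariance matrices, where $p$ variables generate $p(p+1)/2$ dependent products.

Aue et al. (2009) treated covariance breaks in fixed dimension. In growing dimension, Wang et al. (2021) obtained nearly optimal localization in terms of the operator norm, and Luo et al. (2026) recently obtained optimal rates for changes in general moments under temporal dependence. Moen (2024) studied minimax testing, and Kaul et al. (2023) developed inference under sparsity. These results control the joint distribution, typically by requiring every linear combination of the coordinates to be sub-Gaussian.

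A second line of work constrains the tails of individual coordinates. Dette et al. (2022) screen the covariance entries and apply a CUSUM statistic to those retained. Xu et al. (in press), the starting point of this paper, add data-adaptive weights and leave the dependence between coordinates unrestricted. They prove consistency for sub-Gaussian coordinates when every changed entry moves by at least a multiple of $\log(np)/\sqrt n$. They argue that vectorizing a covariance matrix discards useful structure, and they list optimal estimation and weaker tail conditions as open questions.

In their model, however, it is unclear whether weighting can help at all in the worst case. For a generic vector with sub-Gaussian coordinates it cannot. All coordinates may be multiples of one variable, and then only the largest shift matters. Any gain must therefore come from the matrix structure. This paper determines that gain and the cost of learning it from data.

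We make three contributions. First, we identify the relevant size of a covariance change $\Delta$. For each small $\Delta$, the worst-case oracle error is of order $\min\{n,\gamma(\Delta)^{-\beta}\}$, where $\gamma$ is the $\gamma_2$ factorization norm (Theorem 1). With four moments, this can be $p$ times smaller than the error suggested by the largest entry. Second, we find the minimax localization error and detection boundary when $\Delta$ is unknown, and attain both adaptively (Theorem 2). The exponents change at four and at eight moments. Third, with four moments and at most $s$ changed entries per row, the same estimator attains the oracle rate once $n\gamma(\Delta)^2$ exceeds a multiple of $s\log p$ (Theorem 3).

For sub-Gaussian coordinates, our rates have the form known for distributions on $p$ symbols in closeness testing (Chan et al., 2014) and likelihood-free testing (Gerber and Polyanskiy, 2024; Gerber et al., 2023). The dimension-dependent terms of our lower bound adapt the heavy and light symbol construction of that literature (Batu et al., 2013; Bhattacharya and Valiant, 2015). The main work lies in the upper bound, because here there is no known alphabet and the optimal weights may concentrate on an unknown set of coordinates.

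Section 2 describes the method, Section 3 states the results, and Section 4 concludes. Complete proofs follow in the Supplementary Materials.

**Notations.** We write $\langle A,M\rangle=\operatorname{tr}(A^\top M)$, and $\|M\|_F$, $\|M\|_{\rm op}$ and $\|M\|_{\max}$ for the Frobenius, operator and entrywise maximum norms. The positive semidefinite order is $\preceq$. For an index set $B$, $y_B$ is the subvector of $y$, and $M[B]$ is $M$ with the entries outside $B\times B$ set to zero. Objects indexed by $B$ are padded with zeros when needed. Clipping at $x$ means projecting onto $[-x,x]$. The constants $c,C$, and those implicit in $\asymp$, never depend on $n$, $p$, $\Delta$ or $\varepsilon$.

## 2. Methodology

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent, with law $P_1$ for $i\le k_0$ and law $P_2$ for $i>k_0$. The laws share an unknown mean $\mu$ and have covariance matrices $\Sigma_1$ and $\Sigma_2$. Put $\Delta=\Sigma_1-\Sigma_2$. We assume $rn\le k_0\le(1-r)n$ for a known $r\in(0,1/2)$. Throughout, $p\ge2$ and $n$ exceeds a constant depending on $r$. For $q\in(2,8]$, define
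$$\kappa=\frac q{q-2},\qquad\beta=\max(2,\kappa),\qquad \rho(n,p,\varepsilon)=\frac1{\varepsilon^{\beta}}+\frac p{n\varepsilon^{2\beta}}+\frac{p^2}{n^2\varepsilon^{3\kappa}}.$$

To remove the mean, set $Y_i=(X_{2i}-X_{2i-1})/2$. Apart from at most one index, $Y_i$ has a law $F_1$ before the change and a law $F_2$ after it. Write $\mathbb E_1$, $\mathbb E_2$ and $\bar{\mathbb E}$ for expectation under $F_1$, $F_2$ and $\bar F=(F_1+F_2)/2$. Then
$$\Theta:=\mathbb E_1YY^\top-\mathbb E_2YY^\top=\Delta/2.$$

Let $N=\lfloor rn/16\rfloor$. The first $2N$ and the last $2N$ of the $Y_i$ are samples from $F_1$ and $F_2$. Half of each is used for training and half for validation. The middle observations are reserved for localization.

### 2.1 The size of a covariance change

Let $\mathcal A$ be the set of matrices $A=D^{1/2}HD^{1/2}$, where $D$ is diagonal, nonnegative and of trace one, and $H$ is symmetric with $\|H\|_{\rm op}\le1$. Equivalently, $-D\preceq A\preceq D$. Define
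$$\gamma(M)=\max_{A\in\mathcal A}\langle A,M\rangle. \tag{2.1}$$
For symmetric $M$, semidefinite programming duality gives
$$\gamma(M)=\min\Big\{\max_aS_{aa}:\ -S\preceq M\preceq S\Big\}. \tag{2.2}$$
This is the $\gamma_2$ norm, also called the max-norm (Srebro and Shraibman, 2005; Lee et al., 2008). If a symmetric $M$ has at most $s$ nonzero entries per row, then
$$\|M\|_{\max}\le\gamma(M)\le\sqrt s\,\|M\|_{\max}. \tag{2.3}$$
Symmetric Hadamard matrices attain the upper bound with $s=p$.

A *score* is a function $f:\mathbb R^p\to\mathbb R$. We measure its quality by
$$\operatorname{cost}(f)=\frac{\max(\operatorname{Var}_1f,\operatorname{Var}_2f)}{(\mathbb E_1f-\mathbb E_2f)^2},$$
taken to be infinite when the denominator vanishes. The score $y^\top Ay$ is linear in $\operatorname{vech}(yy^\top)$, so $A$ plays the role of the weight vector $\boldsymbol\delta$ of Xu et al. For $t\in(0,1]$, let $\psi_t$ denote clipping at $t^{-2/(q-2)}$.

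### 2.2 Data-adaptive weight selection

#### 2.2.1 Whitening and row elimination

Fix a resolution $t\in(0,1]$. Let $J$ be the smallest $j\ge0$ with $16^j\ge p/(Nt^\beta)$, and set
$$t_j=2^{-j/\beta}t,\qquad N_j=\lfloor2^{-j}N/6\rfloor,\qquad B_0=\{1,\dots,p\}.$$
Stage $j=0,\dots,J$ uses three fresh batches, each containing $N_j$ training observations from each law. With $B=B_j$, $d=|B|$ and $T=t_j^{-1/(q-2)}$, associate with each $y\in\mathbb R^p$ the quantities
$$R=\frac{\|y_B\|_2}{\sqrt d},\qquad z=y_B\,\mathbb I(R\le T),\qquad u_a=z_a\,\mathbb I(|z_a|R\le T^2),\qquad w=R^{\min(q,4)-2}.$$
The stage proceeds as follows.

1. From the first batch, compute the difference $\hat\Theta$ between the two sample means of $uz^\top$. Compute $\hat\Theta'$ in the same way from the second batch.

2. If $j=J$, let $\hat A\in\mathcal A$ maximize $\langle A,\hat\Theta\rangle$, chosen with $\hat A=\hat A[B]$. Return $\hat f_t(y)=\psi_t(y^\top\hat Ay)$.

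3. Otherwise, use fair coins to extract $N_j$ draws from $\bar F$ out of the third batch. Draw $K$ uniformly from $\{0,\dots,N_j-1\}$, and put
$$G=S_K^{-1},\qquad S_k=I+N_j^{-1}\sum_{i\le k}w_iz_iz_i^\top.$$

4. Let $B_{j+1}=\{a\in B:(\hat\Theta G\hat\Theta'^\top)_{aa}>t_j^2\}$. If $|B_{j+1}|>d/64$, return $\hat f_t(y)=u^\top\hat\Theta Gz/d$. Otherwise, go to the next stage.

If a set $B_j$ or a batch is empty, return the zero score.

**Remark 1.** When many rows carry signal, Step 4 aggregates them. When few do, the others can be deleted at little loss in $\gamma$, and the dimension falls faster than the sample size. Step 3 is a matrix counterpart of the flattening of Diakonikolas and Kane (2016). Its analysis uses a telescoping argument of the kind found in Lai and Wei (1982). The geometric schedule resembles median elimination (Even-Dar et al., 2006).

#### 2.2.2 Scores for sparse changes

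Fix an integer $L\ge32$ and let $x_0=\log(4Lp^2)$. Let $\check\Theta_{ab}$ be the difference between the two training means of $Y_aY_b$ clipped at $\sqrt{N/x_0}$. We add two scores. The first is $y_ay_b$, where $(a,b)$ maximizes $|\check\Theta_{ab}|$. The second is $y^\top\check Ay$, where $\check A$ solves (2.1) for the matrix obtained from $\check\Theta$ by deleting entries of magnitude at most $8\sqrt{x_0/N}$.

### 2.3 Existence and location of the change point

For each power of two $m\le N/L$, let $t(m)$ be the smaller of $1$ and the positive solution $t$ of $32L\rho(N,p,t)=m$. The candidates at scale $m$ are $\hat f_{t(m)}$ and the two scores of Section 2.2.2.

Cut each validation sample into $\lfloor N/m\rfloor$ blocks of length $m$. For a candidate $f$, let $\hat H_1$ and $\hat H_2$ be the empirical distribution functions of its block sums in the two samples. The pair $(m,f)$ is *accepted* if $|\hat H_1(x)-\hat H_2(x)|\ge1/2$ for some $x$. We reject $H_0:P_1=P_2$ if any pair is accepted.

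In that case, take an accepted pair $(\hat m,f)$ with the smallest $m$, together with such an $x$. Cut the middle observations into consecutive blocks of length $\hat m$. Let $I_i$ indicate that the sum of $f$ over block $i$ is at most $x$. The estimator is
$$\hat k=4N+2\hat m\,\arg\max_{l\ge0}\ \operatorname{sgn}\{\hat H_1(x)-\hat H_2(x)\}\sum_{i\le l}\Big\{I_i-\frac{\hat H_1(x)+\hat H_2(x)}2\Big\}. \tag{2.4}$$
If no pair is accepted, set $\hat k=\lfloor n/2\rfloor$ and $\hat m=n$.

**Remark 2.** Learning a score on held-out data follows Wang and Samworth (2018), and training on the two ends of the sequence follows Kanrar et al. (2025). The computation consists of matrix operations and $O(\log n)$ semidefinite programs, so it takes polynomial time.

## 3. Theoretical Properties

The theory needs one distributional condition.

**Assumption 1.** *For some $q\in(2,8]$, $\max_a\mathbb E|X_a-\mu_a|^q\le1$ under both $P_1$ and $P_2$.*

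The bound 1 fixes the scale. We call a model *sub-Gaussian* if $\max_a\mathbb E\exp\{4(X_a-\mu_a)^2\}\le2$ under both laws. This implies Assumption 1 with $q=8$, and it holds after rescaling under the tail condition of Xu et al. By Minkowski's inequality, Assumption 1 gives $\mathbb E|Y_a|^q\le1$ under $F_1$ and $F_2$.

**Proposition 1.** *Suppose Assumption 1 holds and $\Delta\ne0$. For $t\in(0,1]$, $x\ge1$ and $\rho=\rho(N,p,t)$,*
$$\mathbb P\{\operatorname{cost}(\hat f_t)>x\rho\}\le C\Big\{\frac t{\gamma(\Theta)}+\sqrt{\frac\rho N}+\frac1x\Big\},$$
*where $C$ depends only on $q$.*

**Proposition 2.** *Apply Section 2.3 with at most three candidates per scale, chosen independently of the validation and middle observations. With probability at least $1-90e^{-L/32}$, the following hold.*

(a) *If $P_1=P_2$, no pair is accepted.*

(b) *Every candidate pair $(m,f)$ with $\operatorname{cost}(f)\le m/32$ is accepted.*

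(c) *$|\hat k-k_0|\le2L\hat m$.*

Proposition 2 uses no moment condition. Thus the level of the test and the coverage of the interval $\hat k\pm2L\hat m$ remain valid if Assumption 1 fails.

For a class $\mathcal P$ of models $(P_1,P_2,k_0)$, define the *minimax error* $\mathcal R(\mathcal P)$ as the smallest positive integer $m$ such that some estimator, possibly randomized, has error less than $m$ with probability at least $0.8$ throughout $\mathcal P$.

**Theorem 1.** *Let $\Delta$ be any symmetric matrix with $0<\gamma(\Delta)\le10^{-4}$. Let $\mathcal P(\Delta)$ consist of the models that satisfy Assumption 1 and have $\Sigma_1-\Sigma_2=\Delta$. Then*
$$\mathcal R\{\mathcal P(\Delta)\}\asymp\min\{n,\gamma(\Delta)^{-\beta}\},$$
*with constants depending only on $q$ and $r$. For $q=8$, the same holds for the sub-Gaussian subclass.*

Theorem 1 holds for each $\Delta$ separately, so the norm $\gamma$ is dictated by the model. It also measures the loss from vectorization. A mean shift of $\operatorname{vech}(\Delta)$ in a generic vector with sub-Gaussian coordinates has worst-case error of order $\min(n,\|\Delta\|_{\max}^{-2})$. By (2.3), the matrix structure improves on this by a factor of up to $p$.

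The main result treats unknown $\Delta$.

**Theorem 2.** (a) *Upper bound. For each $\alpha\in(0,1)$ there are $L$, $c$ and $C$, depending only on $\alpha,q,r$, such that under Assumption 1 with $\Delta\neq0$ the estimator (2.4) satisfies*
$$\mathbb P\big\{|\hat k-k_0|\le C\rho(n,p,\gamma(\Delta))\big\}\ge1-\alpha.$$
*The test has level $\alpha$, and it has power at least $1-\alpha$ whenever $\rho(n,p,\gamma(\Delta))\le cn$.*

(b) *Optimality. Let $0<\varepsilon\le10^{-4}$, and let $\mathcal P_\varepsilon$ consist of the models that satisfy Assumption 1 and have $\gamma(\Delta)\ge\varepsilon$. Then*
$$\mathcal R(\mathcal P_\varepsilon)\asymp\min\{n,\rho(n,p,\varepsilon)\}.$$
*If $\rho(n,p,\varepsilon)\ge C'n$, the maximal type I and type II errors of any test of $H_0$ against $\mathcal P_\varepsilon$ sum to at least $1/2$. The constants depend only on $q$ and $r$. For $q=8$, both statements also hold for the sub-Gaussian subclass.*

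Table 1 displays the regimes. For $q\le4$, the middle term of $\rho$ is the geometric mean of the other two and can be omitted. Eight moments are as good as sub-Gaussian tails, whereas for each $q<8$ the rate is polynomially worse in part of the parameter range.

Table 1: Minimax rates for $\gamma(\Delta)\ge\varepsilon$, with $\kappa=q/(q-2)$.

| Coordinates | Localization error (capped at $n$) | Sample size for detection |
|---|---|---|
| $q=8$ or sub-Gaussian | $\varepsilon^{-2}+p/(n\varepsilon^4)+p^2/(n^2\varepsilon^4)$ | $\sqrt p/\varepsilon^2+p^{2/3}/\varepsilon^{4/3}$ |
| $4<q<8$ | $\varepsilon^{-2}+p/(n\varepsilon^4)+p^2/(n^2\varepsilon^{3\kappa})$ | $\sqrt p/\varepsilon^2+p^{2/3}/\varepsilon^{\kappa}$ |
| $2<q\le4$ | $\varepsilon^{-\kappa}+p^2/(n^2\varepsilon^{3\kappa})$ | $p^{2/3}/\varepsilon^{\kappa}$ |

For example, take a sub-Gaussian model with $p\le n$ in which $\Delta$ is $\vartheta$ times a symmetric Hadamard matrix. The theorem of Xu et al. requires $\vartheta$ to be at least of order $\log(np)/\sqrt n$. Theorem 2 gives error $o(n)$ as soon as $\vartheta\sqrt n\,p^{1/4}\to\infty$. It gives the oracle error $C/(p\vartheta^2)$ once $\vartheta\ge n^{-1/2}$.

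The last result covers dimensions far larger than the sample size.

**Theorem 3.** *Suppose Assumption 1 holds with $q\ge4$, and choose $L$ as in Theorem 2(a). For a constant $C$ depending only on $\alpha,q,r$, each of (a) and (b) holds with probability at least $1-\alpha$.*

(a) *If $n\|\Delta\|_{\max}^2\ge C\log p$, then $|\hat k-k_0|\le C\|\Delta\|_{\max}^{-2}$.*

(b) *If $\Delta$ has at most $s\ge1$ nonzero entries per row and $n\gamma(\Delta)^2\ge Cs\log p$, then $|\hat k-k_0|\le C\gamma(\Delta)^{-2}$.*

(c) *Conversely, fix $\theta\in(0,1/2)$. There is $c>0$ such that, if $p$ is large, $s\le p^{1/2-\theta}$, $\varepsilon\le c/\sqrt{\log p}$ and $n\varepsilon^2\le cs\log p$, then the minimax error is of order $n$ over the sub-Gaussian models in $\mathcal P_\varepsilon$ whose $\Delta$ has at most $s$ nonzero entries per row.*

Part (a) gives an explicit rate throughout the setting of Xu et al., using only four moments and one large entry.

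## 4. Conclusions

Under coordinatewise moment conditions, the worst-case difficulty of a covariance change is determined by its factorization norm. The weights that exploit this norm can be learned at the minimax rate in polynomial time.

These are worst-case statements. Particular models, such as well-conditioned Gaussian ones, can allow smaller errors. The procedure takes $q$, the moment bound and $r$ as inputs. Its constants have not been optimized, and we have not examined its numerical performance. Serial dependence and multiple change points are not treated here.

## Supplementary Materials

### S1. Preliminaries

For $A=D^{1/2}HD^{1/2}\in\mathcal A$ and matrices $U,W$ of equal size with $p$ rows, the Cauchy–Schwarz inequality gives
$$|\langle A,UW^\top\rangle|\le\|D^{1/2}U\|_F\|D^{1/2}W\|_F. \tag{S.1}$$
Let $\Pi,\Pi'$ be coordinate projections and let $S$ be positive definite. Taking $U=\Pi MS^{-1/2}$ and $W=\Pi'S^{1/2}$ gives
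$$\langle A,\Pi M\Pi'\rangle^2\le\operatorname{tr}(DS)\sum_{a:\,\Pi_{aa}=1}D_{aa}(MS^{-1}M^\top)_{aa}. \tag{S.2}$$
The choice $S=\Pi=\Pi'=I$ proves the upper bound in (2.3). The lower bound holds because $\pm y_ay_b=y^\top Ay$ for some $A\in\mathcal A$.

**Lemma S1.** *Let $A\in\mathcal A$ and $t\in(0,1]$. If $\langle A,\Theta\rangle\ge3t$, then $\psi_t(y^\top Ay)$ has cost at most $t^{-\beta}$. If $q\ge4$, then $y^\top Ay$ has cost at most $\langle A,\Theta\rangle^{-2}$.*

*Proof.* Put $\xi=Y^\top AY$. By (S.1), $|\xi|\le\sum_aD_{aa}Y_a^2$, so $\mathbb E|\xi|^{q/2}\le1$ under both laws. This proves the second claim. Clipping at $x=t^{-2/(q-2)}$ changes each mean by at most $x^{1-q/2}=t$. It leaves a second moment of at most $x^{\max(2-q/2,0)}=t^{2-\beta}$. The first claim follows. ∎

### S2. Proof of Proposition 1

By enlarging $C$, we may assume $\rho\le N/1728$ and $t\le\gamma(\Theta)/6$. Since $\rho\ge\max\{1,p/(Nt^\beta)\}$, we have $2^J\le2\rho\le N/6$. Hence $N_j\ge2^{-j}N/12$ for $j\le J$. Any stage that is reached has $|B_j|\le p_j:=64^{-j}p$. Define
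$$\rho_j=\frac{p_j}{N_jt_j^{2\beta}}+\frac{p_j^2}{N_j^2t_j^{3\kappa}},\qquad\delta_j=\sqrt{\rho_j/N_j}.$$
Substitution, using $\kappa\le\beta$ and the definition of $J$, gives
$$\rho_j\le144\cdot8^{-j}\rho,\qquad\delta_j\le2^{-j}\sqrt{1728\rho/N}\le1, \tag{S.3}$$
$$t_j^{-\beta}\le\rho_j\quad(j<J),\qquad p_J/N_J\le12t_J^\beta. \tag{S.4}$$

We first analyze one stage, conditionally on all earlier stages. **In Steps 1–5, $t,N,\delta$ stand for $t_j,N_j,\delta_j$.** Put $q'=\min(q,4)$ and $\tilde\Theta=\mathbb E_1uz^\top-\mathbb E_2uz^\top$. Note that
$$T^{2-q}=t,\qquad T^{4-q'}=t^{2-\beta},\qquad T^4=t^{2-2\kappa},\qquad T^{8-q}=t^{4-3\kappa}.$$

**Step 1: moments and truncation bias.** Under either law, Jensen's and Hölder's inequalities give
$$\mathbb ER^q\le1,\qquad\mathbb EY_a^2R^{q-2}\le1,\qquad\mathbb Ewz_a^2\le1. \tag{S.5}$$
Let $\zeta$ be either $|u_a|$ or $R\,\mathbb I(R\le T)$. Then $\zeta R\le T^2$, $\mathbb E\zeta^{q}\le1$ and $\mathbb E(\zeta R)^{q/2}\le1$. Therefore
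$$\mathbb E(\zeta R)^2\le t^{2-\beta},\qquad\mathbb E\zeta^4R^{4-q'}\le t^{4-2\beta},\qquad\mathbb E(\zeta R)^4\le t^{4-3\kappa}. \tag{S.6}$$

We claim that, for $A\in\mathcal A$ and projections $\Pi,\Pi'$ onto subsets of $B$,
$$|\langle A,\Pi(\Theta-\tilde\Theta)\Pi'\rangle|\le4t. \tag{S.7}$$
Write $Y_BY_B^\top-uz^\top=Y_BY_B^\top\mathbb I(R>T)+(z-u)z^\top$ and apply (S.1) under each law. The first term contributes at most $\max_a\mathbb EY_a^2\mathbb I(R>T)\le T^{2-q}=t$, by (S.5). The second contributes at most
$$\Big\{\max_a\mathbb E(z_a-u_a)^2R^{2-q}\Big\}^{1/2}\Big\{\max_b\mathbb Ez_b^2R^{q-2}\Big\}^{1/2},$$
with expectations restricted to $R>0$. When $z_a\ne u_a$, we have $z_a^2R^{2-q}=|z_a|^q(|z_a|R)^{2-q}\le|z_a|^qt^2$. So this contribution is also at most $t$. Adding the two laws proves (S.7).

**Step 2: whitening.** Let $j<J$ and $h=w/(1+w\|z\|_2^2/N)$. Since $S_k\succeq I$, the Sherman–Morrison formula gives, for every fixed vector $y$,
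$$y^\top S_k^{-1}y-y^\top S_{k+1}^{-1}y\ge N^{-1}h_{k+1}(y^\top S_k^{-1}z_{k+1})^2. \tag{S.8}$$
Let unprimed and primed variables come from two independent draws from $\bar F$, independent of $G$. Summing (S.8) over $k<N$ and using the uniform law of $K$ gives
$$\mathbb E\,h'(y^\top Gz')^2\le\|y\|_2^2.$$
For $z,z'\ne0$, we have $2\zeta^2\zeta'^2\le\zeta^4h'/h+\zeta'^4h/h'$ and
$$R^2/h=R^{4-q'}+dR^4/N. \tag{S.9}$$
By symmetry, $\|z\|_2^2=dR^2$ on $\{z\neq 0\}$, and (S.6),
$$\mathbb E\,\zeta^2\zeta'^2(z^\top Gz')^2\le\bar{\mathbb E}\Big[\frac{\zeta^4\|z\|_2^2}h;\,z\ne0\Big]\le dt^{4-2\beta}+\frac{d^2t^{4-3\kappa}}N\le Nt^4\rho_j. \tag{S.10}$$

Next define
$$e_a=(\tilde\Theta G\tilde\Theta^\top)_{aa},\qquad\bar e=\frac1d\sum_{a\in B}e_a,\qquad f_0(y)=\frac{u^\top\tilde\Theta Gz}d,\qquad v=\bar{\mathbb E}f_0^2,$$
where $G$ is held fixed in $v$. With $e_*=t^2/256$, we claim that
$$\mathbb E\big[v/\bar e^2;\ \bar e\ge e_*\big]\le1024\rho_j. \tag{S.11}$$

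Let $\phi_k$ and $v_k$ be the values of $\bar e$ and $v$ when $K=k$. The sequence $\phi_k$ is nonnegative and nonincreasing. By Cauchy–Schwarz, $f_0^2\le R^2\|\tilde\Theta Gz\|_2^2/d$. Applying (S.8) to the rows of $\tilde\Theta$ and using (S.9) yields
$$v_k\le\big(T^{4-q'}+dT^4/N\big)\,N\,\mathbb E(\phi_k-\phi_{k+1}\mid S_k).$$
Moreover,
$$\sum_{k<N}\frac{\phi_k-\phi_{k+1}}{\max(\phi_k,e_*)^2}\le\int_0^\infty\frac{\mathrm dx}{\max(x,e_*)^2}=\frac2{e_*}.$$
Averaging over $K$ bounds the left side of (S.11) by $512\{t^{-\beta}+d/(Nt^{2\kappa})\}$. The claim follows from (S.4).

**Step 3: the loss from deleting rows.** Let $j<J$ and $U_a=(\hat\Theta G\hat\Theta'^\top)_{aa}$. Given $G$, this is the inner product of two independent copies of a random vector. The mean of that vector has squared norm $e_a$, and its covariance matrix satisfies
$$C_a\preceq\frac2N\,\bar{\mathbb E}\,u_a^2G^{1/2}zz^\top G^{1/2}.$$
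Put $\sigma_a=\|C_a\|_F$. A direct calculation and (S.10) give
$$\mathbb E(U_a\mid G)=e_a,\qquad\operatorname{Var}(U_a\mid G)\le\sigma_a^2+2\sigma_ae_a,\qquad\mathbb E\sigma_a^2\le4\delta^2t^4. \tag{S.12}$$
If $e_a>2t^2$, then $U_a\le t^2$ requires a deviation of at least $e_a/2$. By Chebyshev's inequality,
$$\mathbb E[e_a;\ U_a\le t^2]\le2t^2+\mathbb E(2\sigma_a^2/t^2+8\sigma_a)\le26t^2. \tag{S.13}$$

Fix a maximizer $A$ in (2.1) for $\Theta$, with diagonal factor $D$. This choice is deterministic and is the same at all stages. Let $\Pi$ and $\Pi'$ project onto $B_j\setminus B_{j+1}$ and $B_{j+1}$. By symmetry,
$$\Lambda_j:=|\langle A,\Theta[B_j]-\Theta[B_{j+1}]\rangle|=|\langle A,\Pi\Theta(\Pi+\Pi')\rangle+\langle A,\Pi\Theta\Pi'\rangle|.$$
In each term, replace $\Theta$ by $\tilde\Theta$ using (S.7), and then apply (S.2) on $B$ with $S=S_K$. By (S.5), $\mathbb E\operatorname{tr}(DS_K)\le2$. Cauchy–Schwarz and (S.13) give
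$$\mathbb E\Lambda_j\le8t+2\sqrt{52}\,t\le23t. \tag{S.14}$$

**Step 4: the score returned before stage $J$.** We show that
$$\mathbb P(\text{stage $j$ returns a score of cost exceeding }x\rho)\le C\delta+C\rho_j/(x\rho). \tag{S.15}$$

Suppose first that $\bar e<e_*$. Then fewer than $d/128$ rows have $e_a>t^2/2$. A return therefore requires more than $d/128$ rows with $e_a\le t^2/2$ and $U_a>t^2$. By (S.12), each row has this property with probability at most $16\delta^2+8\delta$. By Markov's inequality, a return with $\bar e<e_*$ has probability at most $C\delta$.

Now consider $\bar e\ge e_*$, and let $f=u^\top\hat\Theta Gz/d$. Its jump is
$$\mathbb E_1f-\mathbb E_2f=\operatorname{tr}(\hat\Theta G\tilde\Theta^\top)/d,$$
which is also the difference between the two sample means of $f_0$ in the first batch. Given $G$, the jump therefore has mean $\bar e$ and variance at most $2v/N$. By (S.11), the probability that $\bar e\ge e_*$ and the jump is below $\bar e/2$ is at most $C\delta^2$.

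When the jump is at least $\bar e/2$,
$$\operatorname{cost}(f)\le16\{v+\bar{\mathbb E}(f-f_0)^2\}/\bar e^2. \tag{S.16}$$
We have $(f-f_0)^2\le R^2\|(\hat\Theta-\tilde\Theta)Gz\|_2^2/d$. Averaging over $\hat\Theta$ and using (S.10) gives
$$\mathbb E\,\bar{\mathbb E}(f-f_0)^2\le\frac2N\,\mathbb E\,R^2R'^2(z^\top Gz')^2\le2t^4\rho_j.$$
Together with (S.11), this bounds the expectation of the right side of (S.16) over $\{\bar e\ge e_*\}$ by $C\rho_j$. Markov's inequality proves (S.15).

**Step 5: the last stage.** For $j=J$ we show that
$$\mathbb E\,\gamma(\hat\Theta-\Theta[B_J])\le Ct. \tag{S.17}$$
Let $S=I+\bar{\mathbb E}wzz^\top$, whose diagonal entries are at most 2. Let $\eta_a$ be row $a$ of $(\hat\Theta-\tilde\Theta)S^{-1/2}$. By (S.2) and (S.7),
$$\gamma(\hat\Theta-\Theta[B_J])\le4t+\sqrt2\max_a\|\eta_a\|_2.$$
By (S.6) and (S.4), $\mathbb E\|\eta_a\|_2^2\le2dt^{2-\beta}/N\le24t^2$.

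For every fixed $y$, we have $\bar{\mathbb E}\,w'(y^\top S^{-1}z')^2\le\|y\|_2^2$. The argument for (S.10), with $w$ in place of $h$, therefore gives $\|\operatorname{Cov}\eta_a\|_F^2\le4dt^{4-2\beta}/N^2$.

For independent centered vectors $\xi_i$, the diagonal and off-diagonal parts of $\|\sum_i\xi_i\|_2^2$ are uncorrelated, so
$$\operatorname{Var}\Big\|\sum_i\xi_i\Big\|_2^2\le\sum_i\mathbb E\|\xi_i\|_2^4+2\Big\|\operatorname{Cov}\sum_i\xi_i\Big\|_F^2.$$
Apply this to $\eta_a$. Using (S.6), $d/N\le12t^\beta$ and $\beta\ge\kappa$, we obtain
$$\sum_{a\in B}\operatorname{Var}\|\eta_a\|_2^2\le32\frac{d^3}{N^3}t^{4-3\kappa}+8\frac{d^2}{N^2}t^{4-2\beta}\le Ct^4.$$
Hence $\mathbb E\max_a\|\eta_a\|_2^2\le24t^2+(\sum_a\operatorname{Var}\|\eta_a\|_2^2)^{1/2}\le Ct^2$, which proves (S.17).

**Step 6: conclusion.** Return to the original meaning of $t$ and $N$. By (S.3), the sum of the bounds (S.15) over $j<J$ is at most $C(\sqrt{\rho/N}+1/x)$.

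Let $\Lambda$ be the sum of $\Lambda_j$ over the stages $j<J$ that are executed, plus $2\gamma(\hat\Theta-\Theta[B_J])$ if stage $J$ is executed. By (S.14) and (S.17), $\mathbb E\Lambda\le C\sum_jt_j\le Ct$. Thus $\Lambda\le\gamma(\Theta)/2$ except with probability $Ct/\gamma(\Theta)$.

On that event no $B_j$ is empty, since an empty set would force $\Lambda\ge\langle A,\Theta\rangle=\gamma(\Theta)$. If stage $J$ is reached, the optimality of $\hat A$ gives
$$\langle\hat A,\Theta\rangle\ge\langle A,\Theta[B_J]\rangle-2\gamma(\hat\Theta-\Theta[B_J])\ge\gamma(\Theta)-\Lambda\ge3t.$$
Lemma S1 then bounds the cost by $t^{-\beta}\le x\rho$. ∎

### S3. Proof of Proposition 2 and of the upper bounds

**Proof of Proposition 2.** Condition on the candidates. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $l$ independent, identically distributed observations has uniform error above $x$ with probability at most $2e^{-2lx^2}$. Hence all our empirical distribution functions have error at most $1/8$, except with probability
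$$12\sum_{i\ge0}e^{-2^iL/32}\le24e^{-L/32}.$$
We work on the event that they do. Part (a) is then immediate.

For (b), Chebyshev's inequality shows that a block sum falls on the wrong side of the midpoint of its two means with probability at most $4\operatorname{cost}(f)/m\le1/8$. The true distribution functions differ there by at least $3/4$. The empirical ones therefore differ by at least $1/2$.

Part (c) is trivial if no pair is accepted. Otherwise, condition also on the validation data, and let block $i_0$ contain observation $k_0$. The signed summands in (2.4) are independent and have range one. Their means are at least $1/8$ before $i_0$ and at most $-1/8$ after it.

By Hoeffding's inequality, the partial sum at $i_0+l$ is at least that at $i_0$ with probability at most $e^{-l/32}$. The same bound holds for $i_0-1-l$ compared with $i_0-1$. Summing over $l\ge L$, the maximizer lies in $[i_0-L,i_0+L-1]$ except with probability $66e^{-L/32}$. This proves (c). ∎

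**Proof of Theorem 2(a).** Let $t_*=\gamma(\Theta)/L$. This is at most 1, because (2.2) with $S=\Sigma_1+\Sigma_2$ gives $\gamma(\Delta)\le2$. Let $m_*$ be the smallest power of two that is at least $32L\rho(N,p,t_*)$. Then $m_*\le C\rho(n,p,\gamma(\Delta))$. If $m_*>N/L$, the error bound is trivial for $C$ large enough.

Otherwise $t(m_*)\le t_*$ and $\rho(N,p,t(m_*))\le N/L^2$. Proposition 1 with $x=L$ shows that $\operatorname{cost}(\hat f_{t(m_*)})\le m_*/32$, except with probability $C_q/L$, where $C_q$ depends only on $q$. By Proposition 2, the test then rejects and $|\hat k-k_0|\le2Lm_*$.

Choose $L$ so that $(C_q+1)/L+90e^{-L/32}\le\alpha$. The level follows from Proposition 2(a). Finally, $\rho(n,p,\gamma(\Delta))\le cn$ ensures $m_*\le N/L$, which gives the power. ∎

**Upper bound in Theorem 1.** Let $A$ attain (2.1) for $\Delta$, and put $t=\gamma(\Delta)/6$. By Lemma S1, the score $\psi_t(y^\top Ay)$ has cost at most $t^{-\beta}$. Apply Proposition 2 with this candidate at every scale. If no scale is as large as $32t^{-\beta}$, use the trivial bound $n$. ∎

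**Proof of Theorem 3(a) and (b).** Each product $Y_aY_b$ has second moment at most 1. Its clipping bias is therefore at most $\sqrt{x_0/N}$. By Bernstein's inequality, each clipped mean is within $3\sqrt{x_0/N}$ of its expectation except with probability $2e^{-x_0}$. Thus, with probability at least $1-1/L$,
$$\|\check\Theta-\Theta\|_{\max}\le\lambda_0:=8\sqrt{x_0/N}.$$

On this event, the first score of Section 2.2.2 has absolute jump at least $\|\Theta\|_{\max}-2\lambda_0$. The thresholded matrix is supported within the support of $\Theta$ and has entrywise error at most $2\lambda_0$. By (2.3), $\langle\check A,\Theta\rangle\ge\gamma(\Theta)-4\lambda_0\sqrt s$.

Under the respective signal conditions, Lemma S1 bounds the two costs by $4\|\Theta\|_{\max}^{-2}$ and $4\gamma(\Theta)^{-2}$, and the required scale is at most $N/L$. Proposition 2 completes the proof. ∎

### S4. Proofs of the lower bounds

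Write $\mathsf H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. We use three standard facts: total variation is at most $\mathsf H$; $\mathsf H^2$ is subadditive over products; and $\mathsf H^2\le\int(\mathrm dP-\mathrm dQ)^2/(\mathrm dP+\mathrm dQ)$.

We compare the locations $k=\lceil rn\rceil$ and $k+m$, where $1\le m\le\bar m:=\lfloor(1-2r)n\rfloor-1$. An estimator with error less than $m/2$ distinguishes them.

**Lower bound in Theorem 1.** Write $\gamma=\gamma(\Delta)$ and let $S$ attain (2.2). The matrices $\Delta_\pm=(S\pm\Delta)/2$ are positive semidefinite, with diagonal entries at most $\gamma$. Set
$$(\pi,\tau)=\begin{cases}(1,\,16\gamma),&q\ge4,\\((16\gamma)^\kappa,\,1),&q<4,\end{cases}\qquad G_\pm=\mathcal N\Big(0,\frac{\Delta_\pm}{\pi\tau}\Big).$$
Let $P_1$ be the mixture of the point mass at zero, $G_+$ and $G_-$, with weights $1-\pi$, $\pi(1+\tau)/2$ and $\pi(1-\tau)/2$. Let $P_2$ interchange the last two weights. Then $\Sigma_1-\Sigma_2=\Delta$.

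For $q\ge4$, all component variances are at most $1/16$, so the model is sub-Gaussian. For $q<4$, we have $\mathbb E|X_a|^q\le3\pi(\gamma/\pi)^{q/2}\le1$. Revealing the mixture label gives
$$\mathsf H^2(P_1,P_2)\le2\pi\tau^2=2(16\gamma)^\beta. \tag{S.18}$$
For $m=\min\{\bar m,\lfloor(16\gamma)^{-\beta}/8\rfloor\}$, the two data laws are within total variation $1/2$. Every estimator therefore has error at least $m/2$ with probability at least $1/4$ under one of them. ∎

**A Hadamard embedding.** Let $d$ now be the largest power of two not exceeding $p$. Let $H_1,\dots,H_d$ be the rows of the Sylvester–Hadamard matrix, padded with zeros, and let $H_0=0$. Given laws $Q_1,Q_2$ of a symbol $Z\in\{0,\dots,d\}$, set $X=\pm\varsigma H_Z$ with an independent fair sign. Then
$$\Delta=\varsigma^2\sum_{i\ge1}\{Q_1(i)-Q_2(i)\}H_iH_i^\top.$$
The matrix $d^{-2}\sum_{i\ge1}\operatorname{sgn}\{Q_1(i)-Q_2(i)\}H_iH_i^\top$ lies in $\mathcal A$, with $D$ uniform on the first $d$ coordinates. Hence
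$$\gamma(\Delta)\ge\varsigma^2\sum_{i\ge1}|Q_1(i)-Q_2(i)|. \tag{S.19}$$

**Proof of Theorem 2(b).** The upper bound follows from part (a).

*The prior.* Let $n'=100n$ and $m'=100m$. For $\pi\in(0,1]$ and $\tau\in(0,1/2]$, put $\lambda=n'\pi/d$ and $\lambda'=m'\pi/d$. We take either $\eta=0$ or $\eta=\lambda\le1/100$.

Construct two weight vectors $\omega_1,\omega_2$, both giving weight 1 to the symbol 0, and group the other symbols into pairs. Independently, each pair is *heavy* with probability $\eta$, and then has weights $(1/n',1/n')$ in both vectors. Otherwise it is *light*, and for a fair sign $\sigma$ its weights in the two vectors are
$$\frac\pi d(1+\sigma\tau,\,1-\sigma\tau)\qquad\text{and}\qquad\frac\pi d(1-\sigma\tau,\,1+\sigma\tau).$$
The vectors have equal totals. Normalize them to obtain $Q_1$ and $Q_2$.

By Markov's inequality, with prior probability at least $0.98$ the fraction of heavy pairs is at most $50\eta\le1/2$. On this event the nonzero symbols have total weight at most $51\pi$, and (S.19) gives $\gamma(\Delta)\ge\varsigma^2\pi\tau/52$. The model then belongs to $\mathcal P_\varepsilon$ under either of the following choices:

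- (A) $\pi=1$, $\varsigma=1/3$ and $\tau=468\varepsilon$. This model is sub-Gaussian.
- (B) $\pi=(5400\varepsilon)^\kappa$, $\varsigma=(51\pi)^{-1/q}$ and $\tau=1/2$.

*Poissonization.* Given the weights, observe three independent vectors of Poisson counts. Their intensities are $n'\omega_1$, $n'\omega_2$, and either $m'\omega_1$ (hypothesis $+$) or $m'\omega_2$ (hypothesis $-$). By Chebyshev's inequality, the totals are at least $n$, $n$ and $m$, except with probability $0.033$. Ordering the symbols at random then simulates our data, with $k_0=k+m$ under $+$ and $k_0=k$ under $-$.

If $\mathcal R(\mathcal P_\varepsilon)\le m/2$, we obtain a test with average error at most $0.2+0.033+0.02$. This is impossible when the two prior mixtures have $\mathsf H^2\le0.01$.

*One pair.* Under each mixture, the pairs are independent. Let $\nu$ be the law of the six counts of a light pair when $\tau=0$, and let $W$ be their sum. Let $\ell_{\sigma,o}$ be the likelihood ratio with respect to $\nu$ for a light pair with sign $\sigma$ under hypothesis $o\in\{\pm1\}$. The Poisson generating function gives, for $x>0$,
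$$\mathbb E_\nu\,\ell_{\sigma,o}\ell_{\sigma',o'}x^W=\exp\{(x-1)(4\lambda+2\lambda')+x\sigma\sigma'\tau^2(4\lambda+2oo'\lambda')\}.$$
Writing $\ell_o$ for the average over $\sigma$, we obtain
$$\Phi(x):=\mathbb E_\nu(\ell_+-\ell_-)^2x^W=4e^{(x-1)(4\lambda+2\lambda')}\sinh(4\lambda x\tau^2)\sinh(2\lambda'x\tau^2).$$

Suppose $\eta=0$ and $\lambda\tau^2\le1$. The arithmetic–geometric mean inequality gives $\ell_\pm\ge(1-\tau^2)^{W/2}\ge(1+\tau^2)^{-W}$. Each pair therefore contributes at most $\Phi(1+\tau^2)\le C\lambda\lambda'\tau^4$, and in total
$$\mathsf H^2\le Cnm\pi^2\tau^4/p. \tag{S.20}$$

Suppose instead that $\eta=\lambda\le1/100$. The law of a heavy pair has density at least $e^{-6}\lambda^{-W}$ with respect to $\nu$. Each pair therefore contributes at most $e^6\Phi(\lambda)/\lambda\le C\lambda^2\lambda'\tau^4$, and in total
$$\mathsf H^2\le Cn^2m\pi^3\tau^4/p^2. \tag{S.21}$$

*The three regimes.* Let $a_1,a_2,a_3$ be the three terms of $\rho(n,p,\varepsilon)$, and let $M$ be a large constant depending on $q$. Consider the largest of $M^2a_1$, $Ma_2$ and $a_3$, breaking ties in favor of the first.

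If it is $M^2a_1$, apply Theorem 1 with $\Delta=\varepsilon I$, for which $\gamma(\Delta)=\varepsilon$.

If it is $Ma_2$, then $q>4$, because $a_2^2=a_1a_3$ for $q\le4$. Also $n\varepsilon^2/p\le1/M$. Use (A) with $\eta=0$. Then $\lambda\tau^2\le1$ for large $M$, and (S.20) gives $\mathsf H^2\le Cm/a_2$.

If it is $a_3$, then $n/p\le\varepsilon^{2\beta-3\kappa}/M$. Use (A) when $q=8$, which gives $\lambda\le C/M$. Use (B) when $q<8$, which gives $\lambda\le C\varepsilon^{2\beta-2\kappa}/M\le C/M$. In both cases $\eta=\lambda$ is admissible for large $M$, and $\pi^3\tau^4\le C\varepsilon^{3\kappa}$. Thus (S.21) gives $\mathsf H^2\le Cm/a_3$.

In the last two cases, the relevant term $a_i$ is at least $M$, and $C$ does not depend on $M$. We may therefore take $m=\min\{\bar m,\lfloor a_i/(100C)\rfloor\}\ge1$. In all three cases the selected term is at least $\rho(n,p,\varepsilon)/(3M^2)$. This proves the localization bound.

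*Detection.* We use the same three cases. In the first, compare the model from Theorem 1 with $n$ observations from $P_2$. By (S.18), $\mathsf H^2\le Cn/a_1$.

In the other two, omit the third count vector and take $\tau=0$ as the null. If $\ell$ is the sign-averaged likelihood ratio of a light pair, then
$$\mathbb E_\nu(\ell-1)^2x^W=e^{4\lambda(x-1)}\{\cosh(4\lambda x\tau^2)-1\}.$$
Use $x=1$ when $\eta=0$. When $\eta=\lambda$, use $x=\lambda$ and the lower bound on the heavy density. This gives $\mathsf H^2\le Cn/a_2$ and $\mathsf H^2\le Cn/a_3$, respectively.

Hence $\mathsf H^2\le0.01$ whenever $\rho(n,p,\varepsilon)\ge C'n$ with $C'$ large. The two maximal errors of any test then sum to at least $1-0.1-2(0.033+0.02)>1/2$. ∎

**Proof of Theorem 3(c).** Use the embedding with $\varsigma=1/3$ and without the symbol 0. Identify symbols and the first $d$ coordinates with the group $\{0,1\}^{\log_2d}$, so that $(H_i)_a=\chi_a(i)$ for the characters $\chi_a$.

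Choose $s$ disjoint sets of $g=\lfloor(d-1)/s\rfloor$ nonzero group elements. Draw $b_l$ uniformly from the $l$-th set and a fair sign $\sigma_l$, all independently. Put
$$\tau=81\varepsilon,\qquad\varphi=\frac\tau{\sqrt s}\sum_{l\le s}\sigma_l\chi_{b_l},\qquad Q_1=\frac{1+\varphi}d,\qquad Q_2=\frac{1-\varphi}d.$$
Norms and inner products below refer to the uniform law on the symbols, so $\|\varphi\|_2=\tau$.

For small $c$, Hoeffding's inequality and a union bound give $\|\varphi\|_\infty\le1$ with probability at least $0.99$. Markov's inequality gives $\|\varphi\|_4^4\le300\tau^4$ with probability at least $0.99$. Condition the prior on both events.

Hölder's inequality then gives $\|\varphi\|_1\ge\tau/18$, so $\gamma(\Delta)\ge\varepsilon$ by (S.19). Also $\Delta_{ab}=\frac29\langle\varphi,\chi_{a+b}\rangle$, so each row has at most $s$ nonzero entries.

For any $k_0$, compare the prior mixture with $n$ uniform symbols. Let $\varphi,\varphi'$ be independent draws from the unconditioned prior. The second moment of the likelihood ratio is at most
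$$0.98^{-2}\,\mathbb Ee^{n\langle\varphi,\varphi'\rangle}=0.98^{-2}\Big\{1+\frac{\cosh(n\tau^2/s)-1}g\Big\}^s\le0.98^{-2}\exp(Cp^{-\theta}),$$
provided $c$ is small enough that $n\tau^2\le\theta s\log p$.

For large $p$ this is below $1.05$, so each mixture is within total variation $0.12$ of the uniform model. The mixtures for $k_0=k$ and $k_0=k+\bar m$ are therefore within $0.24$ of each other. Hence the minimax error exceeds $\bar m/2$. ∎

## References

Aue, A., S. Hörmann, L. Horváth, and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *The Annals of Statistics 37*, 4046–4087.

Batu, T., L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White (2013). Testing closeness of discrete distributions. *Journal of the ACM 60*(1), Article 4.

Bhattacharya, B. and G. Valiant (2015). Testing closeness with unequal sized samples. In *Advances in Neural Information Processing Systems 28*.

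Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. In *ACM–SIAM Symposium on Discrete Algorithms*.

Dette, H., G. Pan, and Q. Yang (2022). Estimating a change point in a sequence of very high-dimensional covariance matrices. *Journal of the American Statistical Association 117*, 444–454.

Diakonikolas, I. and D. M. Kane (2016). A new approach for testing properties of discrete distributions. In *IEEE Symposium on Foundations of Computer Science*.

Even-Dar, E., S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research 7*, 1079–1105.

Gerber, P. R., Y. Han, and Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Gerber, P. R. and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory 70*.

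Kanrar, R., F. Jiang, and Z. Cai (2025). Model-free change-point detection using AUC of a classifier. arXiv:2404.06995.

Kaul, A., H. Zhang, K. Tsampourakis, and G. Michailidis (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research 24*(168), 1–68.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics 10*, 154–166.

Lee, T., A. Shraibman, and R. Špalek (2008). A direct product theorem for discrepancy. In *IEEE Conference on Computational Complexity*.

Luo, X., C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang (2026). Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

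Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika 41*, 100–115.

Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. In *Conference on Learning Theory*.

Wang, D., Y. Yu, and A. Rinaldo (2021). Optimal covariance change point localization in high dimensions. *Bernoulli 27*, 554–575.

Wang, T. and R. J. Samworth (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society Series B 80*, 57–83.

Xu, C., L. Shu, Y. Chen, and Q. Yang (in press). A data-adaptive integrated approach to covariance change point detection in high-dimensional settings. *Statistica Sinica*. doi:10.5705/ss.202025.0327.
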